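\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,microtype}
\usepackage[margin=0.98in]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\one}{\mathbf 1}
\newcommand{\Rad}{\mathfrak R}
\newcommand{\fat}{\operatorname{fat}}
\newcommand{\dg}{\,\mathrm d\gamma}

\title{An Optimal Agnostic Regression Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $\F\subseteq[0,1]^{\X}$ has fat-shattering dimension at most
$d(\gamma)$ at each scale $\gamma$, where $d\ge1$.  Let $L$ be the risk under
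the absolute loss and let $L^*$ be its minimum over $\F$.  We give a learner
whose output on $n$ i.i.d.\ observations satisfies, with probability at least
$1-\delta$,
\[
 L(\widehat f)\le L^*+C\left(\int_0^{L^*}\!\!\sqrt{\kappa}
 +\sqrt{L^*\!\int_{L^*}^1\kappa}+\int_{L^*}^1\kappa\right),
 \qquad
 \kappa(\gamma)=\min\left\{1,\frac{d(\gamma)+\log(1/\delta)}{n}\right\}.
\]
We prove a matching lower bound for every nonincreasing $d$.  The optimal risk
bound in terms of the fat-shattering dimension is thus determined, up to
universal constants, at every noise level.  Constant $d$ gives the optimal
classification bound of Mathiasen, Qian, and Zhivotovskiy (2026).  At constant
$L^*$, the lower bound shows that no learner can avoid the integral of Rudelson
and Vershynin.  The upper bound extends to every bounded metric loss.
\end{abstract}

\section{Introduction}

It has been known for three decades that the fat-shattering dimension decides
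which real-valued classes are agnostically learnable
\cite{KS94,BLW96,ABCH97}.  This paper determines the risk bound that it
implies.  We consider a nonempty class $\F\subseteq[0,1]^{\X}$ and $n$
independent copies of a pair $(X,Y)\in\X\times[0,1]$, and put
$L(f)=\E|f(X)-Y|$ and $L^*=\min_{f\in\F}L(f)$.\footnote{We ignore
measurability and take population and empirical minima to be attained.
Approximate minimizers change the bounds by $O(1/n)$.  The letters $C$ and $c$
denote positive universal constants that may change from line to line.}
Points $x_1,\ldots,x_m$ are \emph{$\gamma$-shattered} if there are levels
$t_1,\ldots,t_m$ and functions $f_s\in\F$, $s\in\{-1,+1\}^m$, such that
\[
 f_s(x_i)\ge t_i+\gamma\ \text{ if }s_i=+1,
 \qquad
 f_s(x_i)\le t_i\ \text{ if }s_i=-1.
\]
The largest such $m$ is $\fat_\gamma(\F)$.  A \emph{profile} is a
nonincreasing function $d:(0,1]\to\{1,2,\ldots\}\cup\{\infty\}$, and $\F$
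\emph{has profile} $d$ if $\fat_\gamma(\F)\le d(\gamma)$ for all $\gamma$.

For $L^*$ of constant order, the main tool has been chaining.  Continuing the
work of Mendelson and Vershynin \cite{MV03}, Rudelson and Vershynin
\cite[Theorem~1.2]{RV06} showed that the fat-shattering dimension can replace
the entropy in Dudley's integral.  As a result, there is a universal $C_0$ such
that every bounded $\G\subseteq\mathbb R^m$, viewed as a class on $m$ points,
satisfies
\begin{equation}\label{eq:rv}
 \E_\varepsilon\sup_{g\in\G}\sum_{i=1}^m\varepsilon_ig_i
 \le C_0\sqrt m\int_0^\infty\sqrt{\fat_\gamma(\G)}\dg,
\end{equation}
where the $\varepsilon_i$ are independent Rademacher signs.  Empirical risk
minimization (ERM) therefore has expected excess risk at most
$C\int_0^1\sqrt{\min\{1,d(\gamma)/n\}}\dg$.  The classical lower bounds use one
scale at a time and lose logarithmic factors for nonconvex classes
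\cite{BLW96}.  They do not tell whether a learner has to pay for all scales at
once.

For $L^*=0$, the main tool has been the one-inclusion graph.  Bartlett and Long
\cite{BL98} used it to obtain expected risk of order $\gamma+d(\gamma)/n$ for
any one scale $\gamma$.  Aden-Ali, Cherapanamjeri, Shetty, and Zhivotovskiy
\cite{ACSZ23} proved a high probability bound of this form for the smaller
$V_\gamma$ dimension.  In online learning, Daskalakis and Golowich \cite{DG22}
bound the realizable cumulative loss by an integral of the sequential
fat-shattering dimension.  Further work treats dimensions specific to
realizable regression \cite{AHKKV23}, aggregation of interpolating rules
\cite{HLZou26}, and the exact scale at which learnability holds \cite{AMMSW26}.

The transition between these two cases was recently determined for binary
classes of VC dimension $d$.  Mathiasen, Qian, and Zhivotovskiy \cite{MQZ26}
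attained the excess risk
\begin{equation}\label{eq:binary}
 C\left(\sqrt{\frac{L^*(d+\log(1/\delta))}{n}}+\frac{d+\log(1/\delta)}{n}\right),
\end{equation}
which is optimal \cite{DGL96} and out of reach of proper learners \cite{HLZ24}.
Later papers treat multiclass and partial concept classes \cite{LHJG26,Zou26}.
For real-valued classes, to our knowledge, even the form of the answer was
unknown.  The optimistic rates of Srebro, Sridharan, and Tewari \cite{SST10}
require a smooth loss.  Localization by variance \cite{BBM05} applies to the
absolute loss and, for $d(\gamma)\asymp\gamma^{-p}$ with $p<2$, gives
\begin{equation}\label{eq:variance}
 (L^*)^{1/2-p/4}\,n^{-1/2}+n^{-2/(2+p)}.
\end{equation}
We will see that this is too large by a power of $n$ when $L^*$ is small.

Given $d$, $n$, and $\delta$, define for $0\le\eta\le1$
\begin{equation}\label{eq:phi}
 \kappa(\gamma)=\min\left\{1,\frac{d(\gamma)+\log(1/\delta)}{n}\right\},
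 \qquad
 \Phi(\eta)=\int_0^\eta\!\sqrt{\kappa}\dg
 +\sqrt{\eta\int_\eta^1\kappa\dg}+\int_\eta^1\kappa\dg.
\end{equation}
Scales below the noise level $\eta$ enter through a chaining integral.  Scales
above it merge into one effective dimension, which enters as in
\eqref{eq:binary}.  Our first two theorems identify $\Phi$ as the minimax rate.

\begin{theorem}[An optimal agnostic regression learner]\label{thm:upper}
There is a deterministic improper learner that accesses $\F$ only through ERM,
knows none of $d$, $L^*$, and $\delta$, and has the following property.  If
$\F$ has profile $d$, then for all $n\ge1$, $0<\delta<1$, $0\le\eta\le1$, and
all distributions with $L^*\le\eta$, with probability at least $1-\delta$,
\[
 L(\widehat f)\le L^*+C\,\Phi(\eta).
\]
\end{theorem}

\begin{theorem}[A matching lower bound]\label{thm:lower}
For every profile $d$ there is a class $\F_d$ with this profile such that, for
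all $n\ge1$, $0<\delta<1/16$, $0\le\eta\le1$, and every learner, possibly
randomized or improper, some distribution with $L^*\le\eta$ gives, with
probability greater than $\delta$,
\[
 L(\widehat f)\ge L^*+c\,\Phi(\eta).
\]
\end{theorem}

No regularity of $d$ is assumed.  Taking $\eta=1$ and $\eta=0$, the optimal
agnostic and realizable sample complexities are, up to constant factors in the
accuracy $\epsilon$,
\[
 \frac1{\epsilon^2}\left(\int_\epsilon^1\sqrt{d(\gamma)+\log(1/\delta)}\dg\right)^2
 \qquad\text{and}\qquad
 \frac1\epsilon\int_\epsilon^1\bigl(d(\gamma)+\log(1/\delta)\bigr)\dg.
\]
For constant $d$, Theorem~\ref{thm:upper} gives \eqref{eq:binary} for a
randomized classifier, which the thresholding step of \cite{MQZ26} makes
binary.  For $d(\gamma)=\lceil\gamma^{-p}\rceil$, fixed $p$ and $\delta$, and
$n\ge2$, evaluating the integrals gives
\begin{equation}\label{eq:table}
 \Phi(\eta)\asymp
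 \begin{cases}
  \sqrt{\eta/n}+1/n,&p<1,\\
  \sqrt{\eta\log(e/\eta)/n}+(\log n)/n,&p=1,\\
  \eta^{1-p/2}/\sqrt n+n^{-1/p},&1<p<2,\\
  \log(e+\eta\sqrt n)/\sqrt n,&p=2,\\
  n^{-1/p},&p>2.
 \end{cases}
\end{equation}

Theorem~\ref{thm:lower} concerns the hardest class with a given profile.  The
contribution of any single scale, however, is paid by every class, convex or
not.  Call a point an \emph{anchor} if all members of $\F$ agree there.
Adjoining an anchor to the domain does not change $\fat_\gamma(\F)$.

\begin{theorem}[A lower bound for every class]\label{thm:every}
Let $\F$ have an anchor.  For all $n\ge1$, $0<\gamma,\eta\le1$, and every
learner, some distribution with $L^*\le\eta$ gives, with probability at least
$c$,
\[
 L(\widehat f)\ge L^*+c\min\left\{\eta,\
 \sqrt{\gamma\min\{\gamma,\eta\}\min\{1,\fat_\gamma(\F)/n\}}\right\}.
\]
\end{theorem}

Suppose that $\F$ has an anchor, that $\fat_\gamma(\F)\asymp\gamma^{-p}$ as
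$\gamma\to0$ with $p\notin\{1,2\}$, and that $\eta\ge n^{-1/\max\{1,p\}}$.
Taking $\gamma$ of order $1$, $\eta$, or $n^{-1/p}$ in Theorem~\ref{thm:every}
shows that \eqref{eq:table} is the minimax rate of $\F$ itself.
Remark~\ref{rem:limits} explains why the restrictions on $p$ and $\eta$ cannot
be dropped.

The learner collects the predictions of ERM on random halves of the sample,
discards the small fraction of them that lie farthest from their median, and
averages the rest.  The random restriction argument of \cite{MQZ26} controls
the \emph{truncated} losses of these predictions.  Our main new step,
Lemma~\ref{lem:trim}, shows that trimming achieves the effect of truncation
without knowledge of the label.  It loses a factor close to one and leaves a
negative term that localizes the Rademacher width.  Its proof uses only the
triangle inequality, so the upper bound holds for all bounded metric losses
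(Theorem~\ref{thm:metric}).  For the lower bound, we hide an independent noisy
parity at each scale, so that the costs of all scales add up.

\section{Trimmed votes and the leave-one-out bound}\label{sec:loo}

In this section and the next, $(\Y,\ell)$ is any metric space of diameter at
most one and $\F\subseteq\Y^{\X}$.  For $z=(x,y)$, write
$\ell_f(z)=\ell(f(x),y)$.  A \emph{vote} is a finitely supported probability
measure $\nu$ on $\Y$, and its loss is $\ell(\nu,y)=\E_{U\sim\nu}\ell(U,y)$.

Fix an ERM rule $\pi$ that depends only on the multiset of examples it
receives.  For a sample $S=(z_1,\ldots,z_m)$, let $S_T$ be the subsample
indexed by $T\subseteq\{1,\ldots,m\}$ and let $S^{-i}$ be $S$ without $z_i$.
Our predictions are formed as follows, with ties broken by a fixed rule.

\begin{algorithm}[H]
\caption{The trimmed vote.}\label{alg:vote}
\textbf{Inputs:} A sample $S$, a point $x$, and a trimming level $0<\tau\le1/4$.\\
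\textbf{Output:} A vote $\nu^\tau=\nu^\tau(x;S)$.
\vspace{0.4em}
\begin{algorithmic}[1]
 \STATE Let $\nu=\nu(x;S)$ be the law of $\pi(S_T)(x)$ for a uniformly random
 subset $T$.
 \STATE For $u\in\Y$, let $q(u)$ be the least radius of a closed ball around
 $u$ whose $\nu$-mass exceeds $1/2$.  Let the median $u_0$ minimize $q$ over
 the support of $\nu$.
 \STATE Remove from $\nu$ the mass $\tau$ that is farthest from $u_0$,
 splitting an atom if necessary.  Normalize the remainder to obtain $\nu^\tau$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Trimming simulates truncation]\label{lem:trim}
Let $\nu$ be any vote, let $0<\tau\le1/4$, and form $\nu^\tau$ as above.  For
every $y\in\Y$ there is $r\in[0,1]$ such that
\begin{equation}\label{eq:trim}
 (1-19\tau)\,\ell(\nu^\tau,y)\le\E_{U\sim\nu}\min\{\ell(U,y),r\}-\tau r.
\end{equation}
\end{lemma}

\begin{proof}
Put $A=\ell(\nu^\tau,y)$ and $D=\ell(u_0,y)$.  We first show that $D\le9A$.
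The ball of radius $q(y)$ around $y$ contains a support point $u$ and is
contained in the ball of radius $2q(y)$ around $u$.  Hence
$q(u_0)\le q(u)\le2q(y)$.  The balls of radii $q(u_0)$ and $q(y)$ around $u_0$
and $y$ both have mass greater than $1/2$.  They therefore intersect, and
$D\le3q(y)$.  By minimality of $q(y)$, the set $\{u:\ell(u,y)\ge q(y)\}$ has
$\nu$-mass at least $1/2$.  Its $\nu^\tau$-mass is then at least
$(1/2-\tau)/(1-\tau)\ge1/3$, so $A\ge q(y)/3\ge D/9$.

By construction, there are a radius $R\ge0$ and a vote $\nu'$ such that
$\nu=(1-\tau)\nu^\tau+\tau\nu'$, with $\ell(\cdot,u_0)\le R$ on the support of
$\nu^\tau$ and $\ell(\cdot,u_0)\ge R$ on the support of $\nu'$.  Set $r=R+D$.
The triangle inequality gives $\ell(\cdot,y)\le r$ on the first support and
$\ell(\cdot,y)\ge R-D=r-2D$ on the second.  Thus
\[
 \E_{U\sim\nu}\min\{\ell(U,y),r\}
 \ge(1-\tau)A+\tau(r-2D)\ge(1-19\tau)A+\tau r.
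\]
If $r>1$, replace it by $1$.  This leaves the leftmost expression unchanged and
decreases the rightmost one.
\end{proof}

The level $r$ depends on the unknown label, so we need a bound on truncated
losses that holds for all levels simultaneously.  For $r\in[0,1]^m$, define the
empirical optimum and the \emph{truncated Rademacher width} by
\[
 \rho(S)=\min_{f\in\F}\sum_{i=1}^m\ell_f(z_i),
 \qquad
 \Rad_S(r)=\E_\varepsilon\sup_{f\in\F}\sum_{i=1}^m
 \varepsilon_i\min\{\ell_f(z_i),r_i\}.
\]

\begin{lemma}[Random restriction with truncation]\label{lem:restriction}
For every $S=((x_i,y_i))_{i=1}^m$ and every $r\in[0,1]^m$,
\[
 \sum_{i=1}^m\E_{U\sim\nu(x_i;S^{-i})}\min\{\ell(U,y_i),r_i\}
 \le\rho(S)+2\Rad_S(r).
\]
\end{lemma}

\begin{proof}
Let $T$ be a uniformly random subset of $\{1,\ldots,m\}$ and put
$\xi_i=\min\{\ell_{\pi(S_T)}(z_i),r_i\}$.  Let $\varepsilon_i=-1$ for $i\in T$
and $\varepsilon_i=+1$ otherwise.  Given $i\notin T$, the prediction
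$\pi(S_T)(x_i)$ has law $\nu(x_i;S^{-i})$.  The left side therefore equals
\[
 2\E\sum_{i\notin T}\xi_i=2\E\sum_{i\in T}\xi_i+2\E\sum_{i=1}^m\varepsilon_i\xi_i.
\]
The last term is at most $2\Rad_S(r)$.  If $f$ attains $\rho(S)$, then the ERM
property gives $\sum_{i\in T}\xi_i\le\sum_{i\in T}\ell_f(z_i)$, and the latter
sum has mean $\rho(S)/2$.
\end{proof}

\begin{remark}
The two lemmas have the following precedents.
\begin{itemize}
\item The proof of Lemma~\ref{lem:restriction} is that of
\cite[Lemma~2.1]{MQZ26}, which covers binary labels and $r\in\{0,1\}^m$.
There, as in Long's work \cite{Long1999}, the predictor is an orientation of
the Boolean cube, and its existence comes from Hall's theorem.
Lemma~\ref{lem:trim} replaces this step by an explicit rule that needs no cube.
\item Voting over resampled training sets is Breiman's bagging \cite{Breiman96}.
Larsen \cite{Larsen23} proved its optimality for realizable classification.
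\item The metric median and the factor $3$ in its analysis go back to
Nemirovsky and Yudin \cite{NY83}; see also Hsu and Sabato \cite{HS16}.
Predicting with the median alone would lose a constant factor on $L^*$.
\end{itemize}
\end{remark}

The complexity term that results from the two lemmas is
\[
 \Psi_n(\tau)=\frac1n\sup_{S\in(\X\times\Y)^n}\ \sup_{r\in[0,1]^n}
 \left(2\Rad_S(r)-\tau\sum_{i=1}^nr_i\right).
\]
It is nonnegative and nonincreasing in $\tau$.  Adding coordinates with $r_i=0$
shows that $m\Psi_m(\tau)\le n\Psi_n(\tau)$ for $m\le n$.

\begin{theorem}[The leave-one-out bound for metric losses]\label{thm:loo}
For $0<\tau\le1/38$, $m\le n$, and every $S=((x_i,y_i))_{i=1}^m$,
\[
 \sum_{i=1}^m\ell\bigl(\nu^\tau(x_i;S^{-i}),y_i\bigr)
 \le(1+38\tau)\bigl(\rho(S)+n\Psi_n(\tau)\bigr).
\]
\end{theorem}

\begin{proof}
Let $r_i$ be the level that Lemma~\ref{lem:trim} gives for the vote
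$\nu(x_i;S^{-i})$ and the label $y_i$.  Summing \eqref{eq:trim} over $i$ and
applying Lemma~\ref{lem:restriction}, we obtain
\[
 (1-19\tau)\sum_{i=1}^m\ell\bigl(\nu^\tau(x_i;S^{-i}),y_i\bigr)
 \le\rho(S)+2\Rad_S(r)-\tau\sum_{i=1}^mr_i\le\rho(S)+n\Psi_n(\tau).
\]
For $\tau\le1/38$ we have $(1-19\tau)^{-1}\le1+38\tau$.
\end{proof}

We now bound $\Psi_n$ in terms of the profile.  The point is that scale
$\gamma$ involves only the coordinates with $r_i\ge\gamma$.  From here on,
$\kappa_1(\gamma)=\min\{1,d(\gamma)/n\}$.

\begin{lemma}[Truncated widths]\label{lem:width}
Suppose that the loss class $\{\ell_f:f\in\F\}$ has profile $d$, or that $\ell$
is the absolute loss on $[0,1]$ and $\F$ has profile $d$.  Then, for every
$\tau>0$,
\[
 \Psi_n(\tau)\le C\int_0^1\min\left\{\sqrt{\kappa_1(\gamma)},\
 \frac{\kappa_1(\gamma)}\tau\right\}\dg.
\]
\end{lemma}

\begin{proof}
Order the coordinates so that $r_1\ge\cdots\ge r_n$, and let
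$N(\gamma)=|\{i:r_i\ge\gamma\}|$.  Consider any $\G\subseteq[0,1]^n$ with
profile $d$ and any monotone $1$-Lipschitz maps $\varphi_i:[0,1]\to[0,r_i]$.
Applying these maps coordinatewise cannot increase the fat-shattering
dimension, because a gap between two sets of values after the map implies a gap
at least as large before it.

The block of indices $2^j\le i<2^{j+1}$ has at most $2^j$ elements.  On it, the
transformed class has dimension at most $n\kappa_1(\gamma)$ at every scale
$\gamma$, and dimension zero when $\gamma>r_{2^j}$.  Applying \eqref{eq:rv} to
each block gives
\[
 \E_\varepsilon\sup_{g\in\G}\sum_{i=1}^n\varepsilon_i\varphi_i(g_i)
 \le C_0\int_0^1\sqrt{n\kappa_1(\gamma)}\sum_{j\ge0:\,2^j\le N(\gamma)}2^{j/2}\dg
 \le4C_0\int_0^1\sqrt{n\kappa_1(\gamma)N(\gamma)}\dg.
\]
Under the first assumption, take the loss class and
$\varphi_i(v)=\min\{v,r_i\}$.  Under the second, use the display twice, since
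\[
 \min\{|v-y_i|,r_i\}=\min\{(v-y_i)_+,r_i\}+\min\{(y_i-v)_+,r_i\}.
\]
As $\sum_ir_i=\int_0^1N(\gamma)\dg$, in both cases
\[
 2\Rad_S(r)-\tau\sum_{i=1}^nr_i
 \le\int_0^1\left(16C_0\sqrt{n\kappa_1(\gamma)N(\gamma)}-\tau N(\gamma)\right)\dg.
\]
The integrand is at most $16C_0n\sqrt{\kappa_1}$ because $N\le n$.  Maximizing
over $N\ge0$ shows that it is also at most $64C_0^2n\kappa_1/\tau$.
\end{proof}

\section{From trimmed votes to PAC bounds}\label{sec:pac}

A randomized predictor assigns a vote $\mu(x)$ to each $x$.  Its risk is
$L(\mu)=\E\,\ell(\mu(X),Y)$, computed with the training data held fixed, and
$L^*=\min_{f\in\F}\E\,\ell(f(X),Y)$.  Let $Z_i=(X_i,Y_i)$, $1\le i\le n$, be
the observations, let $S_{<t}=(Z_1,\ldots,Z_{t-1})$, and put
$k=\lfloor n/3\rfloor$.  We assume $n\ge3$, so that $k\ge n/6$; otherwise the
bounds to be proved are trivial.  All deviation bounds below follow from
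Markov's inequality and
\begin{equation}\label{eq:mgf}
 \E e^{\lambda\xi}\le\exp\bigl((e^\lambda-1)\E\xi\bigr)
 \qquad\text{for }\xi\in[0,1],\ \lambda\in\mathbb R.
\end{equation}

\subsection{Suffix averaging at a fixed trimming level}

We pass to high probability by the forward and reverse martingale method of
\cite{ACSZ23}, which is also the method of \cite{MQZ26}.  Define
\[
 \mu^\tau(x)=\frac1k\sum_{t=k+1}^{2k}\nu^\tau(x;S_{<t}).
\]

\begin{lemma}[Suffix averaging]\label{lem:suffix}
For $0<\tau\le1/38$ and $b\ge1$, with probability at least $1-3e^{-b}$,
\[
 L(\mu^\tau)\le L^*+C\left(\tau L^*+\Psi_n(\tau)+\frac b{\tau n}\right).
\]
\end{lemma}

\begin{proof}
For $k<t\le2k$, let $\xi_t=\ell(\nu^\tau(X_t;S_{<t}),Y_t)$.  The conditional
means $\E[\xi_t\mid S_{<t}]$ sum to $kL(\mu^\tau)$.  Apply \eqref{eq:mgf}
conditionally, with $\lambda=-\tau$, along increasing $t$.  With probability at
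least $1-e^{-b}$,
\begin{equation}\label{eq:forward}
 (1-e^{-\tau})\,kL(\mu^\tau)\le\tau\sum_t\xi_t+b.
\end{equation}
Let $\mathcal R_t$ be generated by the multiset $\{Z_1,\ldots,Z_t\}$ and by
$Z_{t+1},\ldots,Z_{2k}$.  These $\sigma$-algebras grow as $t$ decreases.  Since
the trimmed vote is symmetric in its sample, $\xi_t$ is
$\mathcal R_{t-1}$-measurable.  Apply \eqref{eq:mgf} conditionally, with
$\lambda=\tau$, along decreasing $t$.  With probability at least $1-e^{-b}$,
\begin{equation}\label{eq:reverse}
 \tau\sum_t\xi_t\le(e^\tau-1)\sum_t\E[\xi_t\mid\mathcal R_t]+b.
\end{equation}
By exchangeability, $\E[\xi_t\mid\mathcal R_t]$ is the average leave-one-out
loss on $Z_1,\ldots,Z_t$.  Let $f^*$ attain $L^*$.  Since
$\sum_{t=k+1}^{2k}1/t\le1$, Theorem~\ref{thm:loo} gives
\[
 \sum_t\E[\xi_t\mid\mathcal R_t]\le(1+38\tau)\bigl(V+n\Psi_n(\tau)\bigr),
 \qquad
 V=\sum_{t=k+1}^{2k}\frac1t\sum_{i=1}^t\ell_{f^*}(Z_i).
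\]
Grouped by $i$, the sum $V$ has independent terms in $[0,1]$, and $\E V=kL^*$.
So $V\le e^\tau kL^*+b/\tau$ with probability at least $1-e^{-b}$.  Combine
this with \eqref{eq:forward} and \eqref{eq:reverse}, using
$(e^\tau-1)/(1-e^{-\tau})=e^\tau$ and $1-e^{-\tau}\ge\tau/2$.  The result is
\[
 kL(\mu^\tau)\le e^\tau(1+38\tau)
 \left(e^\tau kL^*+\frac b\tau+n\Psi_n(\tau)\right)+\frac{2b}\tau,
\]
and it remains to divide by $k$.
\end{proof}

\subsection{Choosing the trimming level}

The best $\tau$ depends on $d$, $L^*$, and $\delta$.  We select it from
$\tau_j=2^{-j}/38$, $j\ge0$, on the validation block $Z_{2k+1},\ldots,Z_{3k}$.
A plain union bound over the relevant levels would cost a $\log\log n$ term.
We avoid it by a penalty that grows in both directions along the grid.  Let
$L_j=L(\mu^{\tau_j})$, let $\widehat L_j$ be the average loss of $\mu^{\tau_j}$
on the validation block, and put
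\[
 Q_j=(1+\tau_j)L_j+\frac1{\tau_jk},
 \qquad
 \widehat Q_j=(1+\tau_j)\widehat L_j+\frac1{\tau_jk}.
\]
Let $\widehat\jmath$ be the first minimizer of $\widehat Q_j$.  It exists
because $\widehat Q_j\to\infty$.

\begin{lemma}[Validation]\label{lem:select}
Condition on $Z_1,\ldots,Z_{2k}$, and fix $i\ge0$ and $b\ge1$.  With
probability at least $1-5e^{-b}$,
\[
 L_{\widehat\jmath}\le Q_i+11\sqrt{\frac{Q_ib}k}+\frac{8b}k.
\]
\end{lemma}

\begin{proof}
Put $Q=Q_i$, $t=(kQ)^{-1/2}\le1$, and $\lambda=\min\{1,t\sqrt b\}\ge t$.  The
numbers $u_j=(\tau_j/t+t/\tau_j)/4$ satisfy
$\sum_je^{-u_j}\le2\sum_{l\ge0}\exp(-2^l/4)\le4$.  By \eqref{eq:mgf} and a
union bound, with probability at least $1-5e^{-b}$,
\[
 \widehat L_i\le(1+\lambda)L_i+\frac b{\lambda k}
 \qquad\text{and}\qquad
 \widehat L_j\ge\left(1-\frac\lambda2\right)L_j-\frac{b+u_j}{\lambda k}
 \quad\text{for all }j.
\]
On this event, $\widehat Q_i\le(1+\lambda)Q+2b/(\lambda k)$.  Note that
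\[
 \frac{2u_j}{\lambda k}\le\frac{2u_j}{tk}=\frac{\tau_jQ}2+\frac1{2\tau_jk}.
\]
Hence every $j$ with $L_j\ge Q$ satisfies
\[
 \widehat Q_j\ge\left(1-\frac\lambda2\right)L_j+\frac{\tau_jQ}2+\frac1{\tau_jk}
 -\frac{2(b+u_j)}{\lambda k}
 \ge\left(1-\frac\lambda2\right)L_j-\frac{2b}{\lambda k}.
\]
Since $\widehat Q_{\widehat\jmath}\le\widehat Q_i$, either
$L_{\widehat\jmath}<Q$ or
$(1-\lambda/2)L_{\widehat\jmath}\le(1+\lambda)Q+4b/(\lambda k)$.  In both cases
$L_{\widehat\jmath}\le(1+3\lambda)Q+8b/(\lambda k)$.  Finally,
$\lambda Q\le\sqrt{Qb/k}$ and $b/(\lambda k)\le b/k+\sqrt{Qb/k}$.
\end{proof}

\subsection{The final predictor}

\begin{theorem}[The risk bound for metric losses]\label{thm:metric}
Let $(\Y,\ell)$ be a metric space of diameter at most one, let
$\F\subseteq\Y^{\X}$, and let $\widehat\mu=\mu^{\tau_{\widehat\jmath}}$.  For
every distribution, every $0<\tau\le1/38$, and every $0<\delta<1$, with
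probability at least $1-\delta$,
\begin{equation}\label{eq:metric}
 L(\widehat\mu)\le L^*+C\left(\tau L^*+\Psi_n(\tau)
 +\frac{\log(8/\delta)}{\tau n}\right).
\end{equation}
Under either assumption of Lemma~\ref{lem:width}, and for $L^*\le\eta\le1$, we
have $L(\widehat\mu)\le L^*+C\Phi(\eta)$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Let $b=\log(8/\delta)$ and choose $i$ with $\tau\le\tau_i<2\tau$.  Apply
Lemma~\ref{lem:suffix} at level $\tau_i$ and Lemma~\ref{lem:select} with this
$i$.  Both conclusions hold with probability at least $1-\delta$.  Since
$\Psi_n(\tau_i)\le\Psi_n(\tau)$, the first bounds $Q_i$ by the right side of
\eqref{eq:metric}.  The second gives $L(\widehat\mu)\le(1+\tau)Q_i+Cb/(\tau k)$.
This proves \eqref{eq:metric}.

Now put $B=\int_\eta^1\kappa\dg+b/n$.  In Lemma~\ref{lem:width}, use the first
entry of the minimum for $\gamma\le\eta$ and the second for $\gamma>\eta$.
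Take $\tau=\min\{1/38,\sqrt{B/\eta}\}$, read as $1/38$ if $\eta=0$.  Then
\eqref{eq:metric} gives
\[
 L(\widehat\mu)-L^*
 \le C\left(\int_0^\eta\sqrt\kappa\dg+\sqrt{\eta B}+B\right)
 \le C\left(\Phi(\eta)+\sqrt{\frac{\eta b}n}+\frac bn\right).
\]
If $1+\log(1/\delta)\ge n$, then $\kappa\equiv1$ and $\Phi\ge1$, so the claim
is trivial.  Otherwise $b/(3n)\le\kappa\le1$ everywhere.  The last two terms
are then at most a constant times the first term of $\Phi(\eta)$ when
$\eta\ge1/2$, and at most a constant times its other two terms when $\eta<1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\widehat f(x)$ be the mean of the vote $\widehat\mu(x)$.  This is a
deterministic function of the sample, and $L(\widehat f)\le L(\widehat\mu)$ by
convexity of the absolute loss.  Apply Theorem~\ref{thm:metric}.
\end{proof}

\section{Matching lower bounds}\label{sec:lower}

We return to the absolute loss.  In each construction, the label at a given
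point is an endpoint of an interval $I$.  If it is the right endpoint with
probability $(1+\theta)/2$, then
\begin{equation}\label{eq:linear}
 \E|v-Y|-\E|v'-Y|=\theta\,(v'-v)\qquad\text{for }v,v'\in I.
\end{equation}
Projecting a prediction onto $I$ cannot increase its loss, so we always assume
that the learner predicts in $I$.  We choose the distribution at random.  A
probability bound under this random choice then holds for some fixed
distribution.

\subsection{Cubes}

The following form of Assouad's method allows the comparators to lie strictly
inside the intervals.  For the standard information inequalities used here and
below, see \cite[Chapter~2]{Tsybakov09}.

\begin{lemma}\label{lem:cube}
Let $\F$ have an anchor, let $x_1,\ldots,x_m$ be other points, and let
$I_1,\ldots,I_m\subseteq[0,1]$ be closed intervals of total length $W>0$.
Suppose that functions $f_s\in\F$, $s\in\{-1,+1\}^m$, satisfy $f_s(x_i)\in I_i$
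and $\E\sum_is_if_s(x_i)\ge\beta W$ for uniform $s$, where $0<\beta\le1/2$.
Fix a learner.
\begin{enumerate}
\item[(a)] For every $0<w\le1/m$, some distribution with $L^*\le wW$ gives
excess risk at least $(\beta^2/8)\,wW\min\{1,(nw)^{-1/2}\}$ with probability at
least $\beta/4$.
\item[(b)] Suppose that $m\le n$ and that $f_s(x_i)$ is the right or left
endpoint of $I_i$ according as $s_i=+1$ or $s_i=-1$.  Then some distribution
with $L^*=0$ gives risk at least $W/(16n)$ with probability at least $1/8$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P_s(w,\sigma)$ put mass $w$ on each $x_i$, with labels as in
\eqref{eq:linear} for $I=I_i$ and $\theta=\sigma s_i$.  The remaining mass goes
to the anchor, labeled by the common value of $\F$.  Then $L^*\le L(f_s)\le wW$.
For $\sigma\le1/2$, the Kullback--Leibler divergence between the laws of the
sample under two sign vectors that differ in one coordinate is
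\begin{equation}\label{eq:kl}
 nw\sigma\log\frac{1+\sigma}{1-\sigma}\le3nw\sigma^2.
\end{equation}

For (a), take $\sigma=(\beta/2)\min\{1,(nw)^{-1/2}\}$ and uniform $s$.  By
\eqref{eq:linear}, the excess risk is at least
\[
 \Delta=w\sigma\sum_{i=1}^ms_i\bigl(f_s(x_i)-\widehat f(x_i)\bigr).
\]
By Pinsker's inequality, the two laws in \eqref{eq:kl} are at total variation
distance at most $2\sigma\sqrt{nw}\le\beta$.  Hence
$\E\,s_i\widehat f(x_i)\le\beta|I_i|/2$, and $\E\Delta\ge\beta w\sigma W/2$.
Since $\Delta\le w\sigma W$ always, the event $\Delta\ge\beta w\sigma W/4$ has
probability at least $\beta/4$.

For (b), take $\sigma=1$ and $w=1/(2n)$, so that $L(f_s)=0$.  Each $x_i$ is
absent from the sample with probability at least $1/2$, and then the expected
loss at $x_i$ is $|I_i|/2$.  The part of the risk due to $x_1,\ldots,x_m$ is
thus at most $wW$ and has mean at least $wW/4$.  It is at least $wW/8$ with
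probability at least $1/8$.
\end{proof}

\subsection{The hardest class with a given profile}

A cube spends separate probability mass on each scale.  To obtain the chaining
integral, all scales must share the same points.  The label interval is then
much longer than the fine scales, and an improper learner that detected a fine
scale even weakly could exploit it over the whole interval.  We prevent this by
using parities.

\begin{lemma}[Parities at all scales]\label{lem:parity}
Let $J\ge1$, $4^J\le n$, and $1\ge h_1\ge\cdots\ge h_J\ge h_{J+1}=0$.  Put
$k_j=4^j/2$ and $\Omega=\prod_{j=1}^J\{-1,+1\}^{k_j}$.  For
$A=(A_1,\ldots,A_J)$ with $A_j\subseteq\{1,\ldots,k_j\}$, define on $\Omega$
\[
 \chi_{j,A_j}(x)=\prod_{l\in A_j}x_{j,l},
 \qquad
 f_A=\sum_{j=1}^J(h_j-h_{j+1})\frac{1+\chi_{j,A_j}}2.
\]
Let $\mathcal P$ consist of these functions and the zero function.
\begin{enumerate}
\item[(a)] We have $\fat_\gamma(\mathcal P)\le4^j$ for $h_{j+1}<\gamma\le h_j$,
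and $\fat_\gamma(\mathcal P)=0$ for $\gamma>h_1$.
\item[(b)] For every learner, there are $A$ and a distribution with
$L(f_A)\le h_1$ such that, with probability at least $1/2$,
\[
 L(\widehat f)-L(f_A)\ge\frac1{16\sqrt n}\sum_{j=1}^J2^jh_j-\frac{h_1}{\sqrt n}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
All functions in $\mathcal P$ take values in $[0,h_1]$.  Two functions with the
same $A_1,\ldots,A_j$ differ everywhere by at most $h_{j+1}$.  If $m$ points
are $\gamma$-shattered with $\gamma>h_{j+1}$, it follows that
$2^m\le2^{k_1+\cdots+k_j}+1\le2^{4^j}$.  This proves (a).

For (b), choose $A$ uniformly and let $X$ be uniform on $\Omega$.  Use the
labels of \eqref{eq:linear} with $I=[0,h_1]$ and
\[
 \theta_A(x)=\sum_{j=1}^J\sigma_j\chi_{j,A_j}(x),
 \qquad\sigma_j=\frac{2^j}{4\sqrt n}.
\]
This is well defined because $\sum_j\sigma_j\le1/2$.  Write
$\psi=\widehat f-h_1/2$, so that $|\psi|\le h_1/2$, and let
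$\langle\cdot,\cdot\rangle$ be the inner product of the uniform measure.  By
\eqref{eq:linear},
\begin{equation}\label{eq:gains}
 L(\widehat f)-L(f_A)=\langle\theta_A,f_A-h_1/2\rangle-\langle\theta_A,\psi\rangle.
\end{equation}
Inner products of parities are nonnegative.  Keeping the diagonal terms and
summing by parts, we get
\[
 \langle\theta_A,f_A-h_1/2\rangle
 \ge\frac1{8\sqrt n}\sum_{j=1}^J2^j(h_j-h_{j+1})
 \ge\frac1{16\sqrt n}\sum_{j=1}^J2^jh_j.
\]

We bound the last term in \eqref{eq:gains} by a second moment argument.  Fix
$j$ and condition on the $A_l$ with $l\ne j$.  Let $\E_0$ refer to the sample
generated with the $j$th term deleted from $\theta_A$, and call the remaining
sum $\theta_0$.  For each of the $M=2^{k_j}$ possible values $G$ of $A_j$, let
$\Lambda_G$ be the likelihood ratio of the sample with respect to this law.
Since $|\theta_0|\le1/2$,
\[
 \E_0\Lambda_G^2=\left(1+\E\frac{\sigma_j^2}{1-\theta_0(X)^2}\right)^n
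 \le\exp\left(\frac43n\sigma_j^2\right)=e^{k_j/6}.
\]
Bessel's inequality gives $\sum_G\langle\chi_{j,G},\psi\rangle^2\le h_1^2/4$.
Therefore
\[
 \E\langle\chi_{j,A_j},\psi\rangle^2
 =\frac1M\E_0\sum_G\Lambda_G\langle\chi_{j,G},\psi\rangle^2
 \le\frac{h_1^2}{4M}\E_0\max_G\Lambda_G
 \le\frac{h_1^2}{4M}\sqrt{Me^{k_j/6}}
 \le\frac{h_1^2}4e^{-k_j/4}.
\]
Taking square roots and summing over $j$ yields
\[
 \E|\langle\theta_A,\psi\rangle|
 \le\frac{h_1}{8\sqrt n}\sum_{j\ge1}2^je^{-4^j/16}\le\frac{h_1}{2\sqrt n}.
\]
Markov's inequality and \eqref{eq:gains} complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $g_i=\sup\{\gamma\in(0,1]:d(\gamma)\ge i\}$, with $\sup\varnothing=0$.
Then $1=g_1\ge g_2\ge\cdots$, and $d(\gamma)\ge i$ whenever $\gamma<g_i$.  We
build $\F_d$ from the following components, placed on disjoint domains.
\begin{itemize}
\item The cube of all functions on points $x_1,x_2,\ldots$ with
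$f(x_i)\in\{0,g_i/2\}$.
\item For each $n\ge4$ and $\eta$, the class of Lemma~\ref{lem:parity} with
$J=\lfloor\log_4n\rfloor$ and $h_j=\min\{\eta,g_{4^j}\}/2$ for $j\le J$.
\end{itemize}
Every component contains the zero function and has profile $d$.  For the
parities this is Lemma~\ref{lem:parity}(a).  Extend every function by zero to
the other domains and to one more point, which is an anchor, and let $\F_d$ be
the union.  On a shattered set, the function for $s=(+1,\ldots,+1)$ is positive
everywhere.  So each shattered set lies in the domain of one component, and
$\F_d$ has profile $d$.

Put $\kappa_0=\min\{1,\log(1/\delta)/n\}$ and $B=\int_\eta^1\kappa_1\dg$.
Since $\kappa\le\kappa_0+\kappa_1$, the rate $\Phi(\eta)$ is at most a constant
times the largest of
\[
 \kappa_0,\qquad\sqrt{\eta\kappa_0},\qquad B,\qquad\sqrt{\eta B},\qquad
 \int_0^\eta\sqrt{\kappa_1}\dg.
\]
For each of these, we give a distribution with $L^*\le\eta$ that forces an
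excess risk of at least its order with probability greater than $\delta$.

\emph{The first two quantities.}  Use $P_s(w,\sigma)$ on the single point $x_1$
with $I_1=[0,1/2]$.  If $\sigma=1$ and $w=\kappa_0/4$, then $L^*=0$, and $x_1$
is unobserved with probability at least $e^{-2nw}\ge\sqrt\delta$.  For one of
the two signs, the risk is then at least $w/4$ with probability at least
$\sqrt\delta/2>\delta$.  This gives $\kappa_0$, and also $\sqrt{\eta\kappa_0}$
when $\eta<\kappa_0$.  When $\eta\ge\kappa_0$, take $w=\eta$ and
$\sigma^2=\kappa_0/(6\eta)$.  The divergence in \eqref{eq:kl} is at most
$\log(1/\delta)/2$.  By the Bretagnolle--Huber inequality, for one of the signs
we have $s(\widehat f(x_1)-1/4)\le0$ with probability at least
$\sqrt\delta/4>\delta$.  The excess risk is then at least
$w\sigma/4\ge c\sqrt{\eta\kappa_0}$.

\emph{The next two quantities.}  Let $m$ be the number of $i\le n$ with
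$g_i>\eta$.  If $m=0$, then $B=0$.  Otherwise put $I_i=[0,g_i/2]$ for $i\le m$.
The total length of these intervals satisfies $W\ge m\eta/2$ and
\[
 B=\frac1n\sum_{i=1}^n(g_i-\eta)_+\le\frac{2W}n.
\]
Lemma~\ref{lem:cube}(b) gives the order $W/n$.  This covers $B$, and also
$\sqrt{\eta B}$ when $\eta\le2W/n$.  When $\eta>2W/n$, apply
Lemma~\ref{lem:cube}(a) with $\beta=1/2$ and $w=\eta/(2W)$.  Here
$1/n<w\le1/m$, and the resulting bound is $cW\sqrt{w/n}\ge c\sqrt{\eta B}$.

\emph{The integral.}  With $J$ and $h_j$ as above, put $h_0=\eta/2$ and
$H=\sum_{j=0}^J2^jh_j$.  For $\gamma\le\eta$, the largest $j$ with
$4^j\le n\kappa_1(\gamma)$ satisfies $j\le J$, $\gamma\le2h_j$, and
$\sqrt{n\kappa_1(\gamma)}\le2^{j+1}$.  Hence
\[
 \int_0^\eta\sqrt{\kappa_1}\dg
 \le\frac1{\sqrt n}\sum_{j=0}^J2^{j+1}\cdot2h_j=\frac{4H}{\sqrt n}.
\]
If $H>34h_0$, then $J\ge1$, and Lemma~\ref{lem:parity}(b) gives excess risk at
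least $(H-17h_0)/(16\sqrt n)\ge H/(32\sqrt n)$.  Otherwise
$H/\sqrt n\le17\eta/\sqrt n\le17\sqrt{\eta\kappa_0}$, which was treated above.
\end{proof}

\subsection{Arbitrary classes}

In a nonconvex class, the shattering functions may overshoot their levels by
much more than $\gamma$, and then Lemma~\ref{lem:cube} does not apply.  Anthony
and Bartlett \cite{AB00} and Jia, Polyanskiy, and Rakhlin \cite{JPR25} control
the overshoot at the cost of logarithmic factors in the number of points.  We
instead let the scale grow and preserve the product of the scale and the number
of points.

\begin{lemma}[Shattering with bounded overshoot]\label{lem:tube}
There is a universal $K\ge1$ with the following property.  If $\F$
$\gamma$-shatters $m_0\ge1$ points, then there are $\alpha\ge\gamma$ and $m'$
points, with $\alpha m'\ge\gamma m_0/20$, that are $\alpha$-shattered by
functions satisfying $|f_s(x_i)-t_i|\le K\alpha$ for all $s$ and $i$.
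\end{lemma}

\begin{proof}
Restrict $\F$ to the $m_0$ points, and let $D(u)$ be the dimension of the
restriction at scale $u$.  Choose $\alpha\ge\gamma$ with
$\alpha D(\alpha)\ge\frac12\sup_{u\ge\gamma}uD(u)$, and put $m=D(\alpha)$.
Then $\alpha m\ge\gamma m_0/2$, and $D(u)\le2\alpha m/u$ for $u\ge\alpha$.
Take $m$ points that are $\alpha$-shattered, with levels $t_i$ and functions
$f_s$, and let
\[
 E_s=\{i:|f_s(x_i)-t_i|>K\alpha\}.
\]
Let $\G$ consist of the vectors $(f(x_i)-t_i)_{i\le m}$, $f\in\F$, clipped
coordinatewise to $[-K\alpha,K\alpha]$.  For the vector $g$ obtained from
$f_s$, every product $s_ig_i$ is nonnegative, and it equals $K\alpha$ when
$i\in E_s$.  Clipping does not increase the dimension, so \eqref{eq:rv} gives,
for uniform $s$,
\[
 K\alpha\,\E|E_s|
 \le C_0\sqrt m\left(\alpha\sqrt m
 +\int_\alpha^{2K\alpha}\sqrt{\frac{2\alpha m}u}\,\mathrm du\right)
 \le5C_0\alpha m\sqrt K.
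\]
For $K$ large enough, $\E|E_s|\le m/200$.

If $m\le2$, this forces every $E_s$ to be empty, and we are done.  Let $m\ge3$.
At least half of the vectors $s$ have $|E_s|\le m/100$, and there are at most
$(100e)^{m/100}\le2^{0.09m}$ sets of this size.  Hence one such set $E$ equals
$E_s$ for at least $2^{0.91m-1}$ vectors $s$.  These vectors have at least
\[
 2^{0.9m-1}>2^{m/2}\ge(10e)^{m/10}
\]
distinct restrictions to the complement of $E$.  By the Sauer--Shelah lemma,
they realize all sign patterns on some $m'\ge m/10$ coordinates outside $E$.
The corresponding points and functions have the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:every}]
We may assume that $m_0=\min\{n,\fat_\gamma(\F)\}\ge1$.  Apply
Lemma~\ref{lem:tube} and put $I_i=[t_i-K\alpha,t_i+K\alpha]\cap[0,1]$.  Each
interval has length between $\alpha$ and $2K\alpha$, and
$\E\,s_if_s(x_i)\ge\alpha/2$.  Thus Lemma~\ref{lem:cube}(a) applies with
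$\beta=1/(4K)$ and $w=\min\{1/m',\eta/W\}$, and gives a distribution with
$L^*\le\eta$.  Since $W\ge\alpha m'\ge\gamma m_0/20$ and
$wW\ge\min\{\gamma,\eta\}$, with probability at least $c$ the excess risk is at
least
\[
 c\min\left\{wW,\sqrt{\frac{wW\cdot W}n}\right\}
 \ge c\min\left\{\gamma,\ \eta,\ \sqrt{\gamma\min\{\gamma,\eta\}\frac{m_0}n}\right\}.
\]
The square root is at most $\gamma$, so the first entry can be omitted.
\end{proof}

\begin{remark}[What the profile does not determine]\label{rem:limits}
The restrictions on $\eta$ and $p$ that follow Theorem~\ref{thm:every} are both
needed.
\begin{itemize}
\item In a nonconvex class, one noiseless label can identify the target even
when the dimension is large \cite{BLW96}.  So no lower bound for all classes is
possible at $\eta=0$.  For a convex class, a separation argument shows that the
restriction to a $\gamma$-shattered set contains $\prod_i[t_i,t_i+\gamma]$.
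Lemma~\ref{lem:cube}(b) then gives $c\gamma\min\{1,\fat_\gamma(\F)/n\}$ at
$L^*=0$, and the restriction on $\eta$ disappears.
\item Nondecreasing functions from $[0,1]$ to $[0,1]$ have $p=1$.  For each
$t$, their level sets $\{f>t\}$ form a class of VC dimension at most one.
Write
\[
 \min\{(f(x_i)-y_i)_+,r_i\}
 =\int_0^1\one\{f(x_i)>t\}\,\one\{y_i\le t<y_i+r_i\}\,\mathrm dt,
\]
and similarly for the negative part.  Applying \eqref{eq:rv} at each $t$ and
then Jensen's inequality gives $\Rad_S(r)\le C\sqrt{\sum_ir_i}$.  So
\eqref{eq:metric} yields $\sqrt{L^*/n}+1/n$ for fixed $\delta$, without the
logarithms in \eqref{eq:table}.
\item The functions $x\mapsto(1+\langle v,x\rangle)/2$, with $v$ and $x$ in the
unit ball of an infinite-dimensional Hilbert space, have $p=2$.  The
contraction inequality gives $\Rad_S(r)\le\sqrt n$, so \eqref{eq:metric} yields
$n^{-1/2}$, again without a logarithm.
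\end{itemize}
By Theorem~\ref{thm:lower}, other classes with the same exponents do require
these logarithms.  At $p=1$ and $p=2$, the order of the fat-shattering
dimension therefore does not determine the minimax rate of an individual class.
We do not characterize that rate in general.
\end{remark}

\end{document}
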